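# Poles and zeros of the Padé approximants to the cosine

Claude

*Autonomous unpublished manuscript*

The poles and zeros of the $[L,M]$ Padé approximant to $\cos z$ are located as the even degrees $L$ and $M$ tend to infinity with $L/M$ tending to a positive limit. After scaling, the poles converge to two arcs of an explicit closed curve, and the zeros converge to the other two arcs and a real segment. The curve is determined by the elliptic modulus $k$ for which $E(k)/K(k)=(L+1)/(L+M+2)$. On the diagonal this is the modulus of the "1/9" problem. We obtain the limiting densities, strong asymptotics away from the four corners of the curve, and the sharp asymptotic bound on $\|A\|$ under which the approximants converge to the matrix cosine. The same construction gives the error of the best real rational approximation of type $(N,N)$, $N$ even, to $\cos x$ on $[-T,T]$, with relative accuracy $O(1/N)$, uniformly for $0<T\le(\pi/2-\varepsilon)N$.

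**Keywords:** matrix cosine, Padé approximation, Szegő curve, elliptic integral, Riemann–Hilbert problem, best rational approximation

**AMS subject classification:** 41A21, 41A20, 30E15, 65F60

## 1. Introduction

To compute the cosine of a matrix, Higham and Smith [7] scale it until its norm is at most 1 and apply the $[8,8]$ Padé approximant. Lacking a general theory, they analyse this one approximant directly. They list the roots of its denominator, none of which is real, and they end by discussing the difficulty of working with matrices of larger norm. This raises a question about the whole Padé table of $\cos z$. Where are the poles and zeros, and how far from the origin does an approximant of given degree follow the cosine?

For $e^z$ the question was answered by Saff and Varga [12], starting from explicit integrals for the numerator and denominator. For the cosine the answer is known for the Taylor polynomials, by work of Szegő [13] refined by Varga and Carpenter [14]. The theory of Arms and Edrei [2] shows that the Padé table of $\cos\sqrt u$ is normal and converges on compact sets. Magnus and Wynn [10] express its entries by determinants, and Dzyadyk [5] studies the asymptotic error of the diagonal entries at a fixed point. The poles, however, lie where $|z|$ is comparable to the degree, and we have found no description of the table in that range.

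Our aim is to give this description along every ray in the interior of the table. We define the limit curve and establish its shape (section 2), construct the approximants (section 3), locate their poles and zeros (section 4), and draw the consequences for matrices (section 5). A deformation of the curve then gives the best approximation error on intervals whose length is proportional to the degree (section 6). Section 7 compares the results with the approximants in [7].

The construction is a form of the Riemann–Hilbert method of Deift et al. [4], which has been used for rational approximation by Aptekarev [1] and by Kuijlaars, Van Assche and Wielonsky [9], among others. The method needs a phase function satisfying certain global inequalities. Our main work is to find that function for the cosine and to prove the inequalities.

Throughout, $L$ and $M$ are even, $r=p/q$ is the $[L,M]$ Padé approximant with $q(0)=1$, and

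$$\nu=L+M+2,\qquad \lambda=\frac{L+1}{\nu},\qquad \mu=\frac{M+1}{\nu}=1-\lambda .$$

Thus $\cos z-r(z)=O(z^\nu)$. We write $K,E$ for the complete elliptic integrals of modulus $k$, and $K',E'$ for those of modulus $k'=(1-k^2)^{1/2}$. The notation $X\simeq Y$ means $X=Y(1+O(1/\nu))$.

## 2. The limit curve

The ratio $E/K$ decreases from 1 to 0 on $0<k<1$, so there is a unique $k=\cos\theta$, $0<\theta<\pi/2$, with

$$E/K=\lambda. \tag{2.1}$$

Put

$$a=e^{i\theta},\quad b=a^2,\quad \kappa=\frac{\pi}{2K},\quad R=\kappa\nu,\quad \zeta=\frac zR,\quad u=\zeta^2 .$$

Let $S(u)=((u-b)(u-\bar b))^{1/2}$ with $S(0)=1$, and define

$$H(u)=\frac{1+(\lambda-\mu)u}{S(u)}=\sum_{j\ge0}h_ju^j,\qquad D(u)=\sum_{j\ge1}\frac{h_ju^j}{2j(2j-1)}. \tag{2.2}$$

In terms of Legendre polynomials, $h_j=P_j(\cos2\theta)+(\lambda-\mu)P_{j-1}(\cos 2\theta)$. Hence $|h_j|\le2$ and $D$ is continuous on the closed unit disc. Our results are expressed through

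$$\varphi(\zeta)=k'^{\lambda}k^{\mu}\,\zeta\, e^{1-D(\zeta^2)},\qquad U(\zeta)=\log|\varphi(\zeta)|-\kappa|\operatorname{Im}\zeta|,\qquad \eta=\tfrac12(-1)^{L/2+1}\varphi(\zeta)^\nu .$$

For $\operatorname{Im}\zeta\ge0$ let

$$G=\log\varphi,\qquad \Phi=G+i\kappa\zeta-\tfrac12 i\pi\lambda .$$

Then $\operatorname{Re}\Phi=U$, and $\operatorname{Im}\Phi=\pi\mu/2$ on the positive imaginary axis. Moreover,

$$\Phi''=G''=-H(\zeta^2)/\zeta^2. \tag{2.3}$$

For $\zeta=e^{it}$ put $d=|\cos^2t-k^2|^{1/2}$. Then $S(\zeta^2)$ equals $2\zeta d$ for $0\le t<\theta$ and $-2i\zeta d$ for $\theta<t\le\pi/2$, so

$$H(e^{2it})=\begin{cases}(\lambda\cos t-i\mu\sin t)/d, & 0\le t<\theta,\\ (\mu\sin t+i\lambda\cos t)/d,&\theta<t\le\pi/2.\end{cases} \tag{2.4}$$

The constants were chosen to make the following lemma true.

**Lemma 2.1.** $\Phi(a)=\Phi'(a)=0$.

*Proof.* The function $G'$ is real on the real axis and imaginary on the imaginary axis. Integrating (2.3) along the circle, from 1 and from $i$ respectively, gives

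$$\begin{aligned}\operatorname{Im}G'(a)&=-\int_0^\theta\frac{\lambda-\sin^2t}{d}\,dt=-(\lambda K'-K'+E')=-\kappa,\\ \operatorname{Re}G'(a)&=\int_\theta^{\pi/2}\frac{\mu-\cos^2t}{d}\,dt=\mu K-K+E=0.\end{aligned} \tag{2.5}$$

Here we used (2.1) and Legendre's relation $EK'+E'K-KK'=\pi/2$. Thus $\Phi'(a)=0$. Next,

$$G-\zeta G'=\log(k'^\lambda k^\mu\zeta)-\lambda\log\frac{1-u+S}{2}-\mu\log\frac{1+u+S}{2},$$

because both sides have derivative $H/\zeta$ and their difference vanishes at 0. The logarithms are principal, since $\operatorname{Re}S>0$ in the disc. At $\zeta=a$ the two fractions are $k'e^{i(\theta-\pi/2)}$ and $ke^{i\theta}$. Hence $G(a)+i\kappa a=i\pi\lambda/2$. □

We call $\pm a$ and $\pm\bar a$ the *corners*.

**Lemma 2.2.**

(a) $U>0$ on the unit circle, except at the corners.

(b) Each radius of the closed unit disc contains exactly one zero of $U$, and $U<0$ between this zero and the origin. Unless the zero is a corner, the radial derivative of $U$ there is positive.

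(c) For $\zeta=a(1-s)$ we have $\Phi=-\frac43hs^{3/2}(1+O(s))$, where $h\ne0$ and $|\arg h|<\pi/4$.

*Proof.* By symmetry we work in the first quadrant.

(a) Let $\chi(t)=\Phi(e^{it})$. By (2.3), $\chi''=i\chi'+H$, so $\chi'''+\chi'=dH/dt+iH$. For $y=\operatorname{Re}\chi'$, formula (2.4) gives

$$y''+y=\begin{cases}\ \ \,(\lambda k^2d^{-3}+\mu d^{-1})\sin t>0,&0<t<\theta,\\ -(\mu k'^2d^{-3}+\lambda d^{-1})\cos t<0,&\theta<t<\pi/2.\end{cases}$$

Also $y(0)=-\kappa$ and $y(\theta)=y(\pi/2)=0$. With $c=\cos(t-\pi/4)$ we have $(c^2(y/c)')'=c\,(y''+y)$. The maximum principle for $y/c$ shows that $y<0$ on $(0,\theta)$ and $y>0$ on $(\theta,\pi/2)$. So $U(e^{it})$ has a strict minimum at $t=\theta$, where it vanishes.

(b) The boundary singularities of $H$ are inverse square roots, so $H$ is the Poisson integral of its boundary values. By (2.4), $\operatorname{Re}H>0$ in the disc. Hence

$$\rho^2\,\partial_\rho^2U(\rho e^{it})=-\operatorname{Re}H<0,$$

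and $U$ is strictly concave along radii. It tends to $-\infty$ at 0. Now use (a), or lemma 2.1 on the radius ending at $a$.

(c) Let $t\uparrow\theta$ in (2.4), so that $s\sim i(\theta-t)$. We find $H=hs^{-1/2}(1+O(s))$ with $h=e^{i\pi/4}(\lambda k-i\mu k')(2kk')^{-1/2}$. Integrate (2.3) twice. □

It follows that

$$\mathcal D=\{\,|\zeta|<1:\ |\varphi(\zeta)|<e^{\kappa|\operatorname{Im}\zeta|}\,\}$$

is a starlike domain whose boundary meets the unit circle only at the corners. The radii to the corners divide the disc into two *horizontal sectors*, $|\operatorname{Im}\zeta|\le k'|\zeta|$, and two *vertical sectors*. We write $\mathcal C_h$ and $\mathcal C_v$ for the parts of $\partial\mathcal D$ in these sectors, and we write $\mathcal D\cap\mathbb R=(-\rho_0,\rho_0)$.

We also need $G$ outside the disc. Continue $G$ and $S$ through the arc $|t|<\theta$, so that $S\sim u$ at infinity. In $|\zeta|>1$ the function $-H(\zeta^2)/\zeta^2$ has an odd primitive, equal to $(\lambda-\mu)/\zeta+O(\zeta^{-3})$. The exterior boundary values of $H$ are those in (2.4) for $t<\theta$ and their negatives for $t>\theta$. So the calculation (2.5) shows that this primitive also equals $-i\kappa$ at $a$. It is therefore the continuation of $G'$, and

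$$G=(\lambda-\mu)\log\zeta+\text{real constant}+O(\zeta^{-2}). \tag{2.6}$$

In particular $\eta$ continues to an even, zero-free function in $|\zeta|>1$. On the arc $\theta<t\le\pi/2$ the interior and exterior values of $\Phi$ add to zero, since their sum has zero second derivative and vanishes at $a$ together with its first derivative.

## 3. Construction of the approximants

We work in the $u$-plane, in enough generality to cover section 6. In this section $b$ is any point of the upper half-plane and $R$ is any number comparable to $\nu$. Let

$$f(u)=\cos(R\sqrt u),\qquad f_0(u)=\tfrac12e^{-iR\sqrt u}\quad(0\le\arg u\le\pi).$$

Then $|f|\le2|f_0|$, and $f/f_0-1$ is exponentially small on compact sets that avoid $[0,\infty)$.

Let $\Lambda=[0,\tau^2]$, where $\tau\ge0$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be piecewise smooth arcs from $b$ to $\bar b$, otherwise disjoint, symmetric in the real axis and crossing it once each. The arc $\Gamma_1$ crosses to the right of $\Lambda$. The other two cross the negative axis, with $\Gamma_3$ further to the left. Let $\Omega_1$ be the region between $\Gamma_1$ and $\Gamma_2$, let $\Omega_2$ be the region between $\Gamma_2$ and $\Gamma_3$, and let $\Omega_3$ be the exterior. Subscripts $+$ and $-$ on $\Gamma_3$ denote limits from $\Omega_2$ and $\Omega_3$.

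Suppose that $\Phi(u)$ is analytic in the upper half-plane cut along $\Gamma_3$ and has the following properties.

- **(H1)** $\Phi_++\Phi_-=0$ on $\Gamma_3$. Near $b$, $\Phi=-\frac43\xi^{3/2}$ with $\xi$ conformal and $\xi(b)=0$. On the negative axis between $\Gamma_3$ and 0, $\operatorname{Im}\Phi=\pi\mu/2$.
- **(H2)** On the upper halves of the arcs, except at $b$, we have $\operatorname{Re}\Phi>0$ on $\Gamma_1$, $\operatorname{Re}\Phi<0$ on $\Gamma_2$ and $\operatorname{Re}\Phi_+>0$ on $\Gamma_3$. No arc is tangent at $b$ to the level set $\operatorname{Re}\Phi=0$.
- **(H3)** The function $\eta=-if_0e^{\nu\Phi}$ extends to a zero-free analytic function on $\mathbb C\setminus(\Lambda\cup\Gamma_3)$. It is real on the real axis and is asymptotic to a nonzero multiple of $u^{(L-M)/2}$ at infinity.
- **(H4)** There are a symmetric contour $\Gamma_0\subset\Omega_1$ around $\Lambda$ and a function $\tilde\eta$, analytic on and inside $\Gamma_0$ and real on the real axis, such that $\tilde\eta\simeq\eta$ near $\Gamma_0$.

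The data may vary with $\nu$, provided that $R/\nu$, $b$, $\xi$ and $\Phi$ converge to limits for which (H1) and (H2) hold. The contours can then be held fixed outside two small discs about the limits of $b$ and $\bar b$. Every sequence of parameters in a compact set has a convergent subsequence, so our estimates will be uniform on such sets.

**Proposition 3.1.** Assume (H1)–(H4). For large $\nu$ there are real polynomials $P$ and $Q$ in $u$, of exact degrees $L/2$ and $M/2$, and a zero-free analytic function $W$ on $\mathbb C\setminus\Gamma_3$, such that

$$\begin{aligned}Q&\simeq W,& Qf-P&\simeq W\eta&&\text{in }\Omega_1,\\ P&\simeq Wf,& Qf-P&\simeq W\eta&&\text{in }\Omega_2,\\ Q&\simeq W,& P&\simeq-W\eta&&\text{in }\Omega_3,\end{aligned}$$

with $\tilde\eta$ in place of $\eta$ inside $\Gamma_0$. The estimates are uniform, up to the contours, outside any fixed discs about $b$ and $\bar b$.

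*Proof.* We define a $2\times2$ matrix $F_0$ piecewise, show that the pieces nearly match, and correct it to an entire matrix whose first row is $(Q,P)$. All definitions are extended to the lower half-plane by reflection.

*The function $W$.* Let $S=((u-b)(u-\bar b))^{1/2}\sim u$, cut along $\Gamma_3$. Orient $\Gamma_3$ from $b$ to $\bar b$, let a prime denote $d/du$, and put

$$g(u)=\frac1{2\pi i}\int_{\Gamma_3}\log(u-s)\,\Phi_+'(s)\,ds,\qquad W=S^{-1/2}e^{\nu g}.$$

By (H1) the density has total mass $\mu/2$. Hence $W\sim u^{M/2}$ at infinity, and $W$ is single-valued. On passing around $b$ from the $+$ side to the $-$ side, $g$ increases by $\Phi_+$, by Plemelj's formula, and $S^{-1/2}$ is multiplied by $-i$. Thus $2g+\Phi$ is analytic at $b$, and on the upper half of $\Gamma_3$

$$W_-=W_+\eta_+/f_0,\qquad \eta_+\eta_-=-f_0^2. \tag{3.1}$$

*Away from the discs.* Let $V$ have columns $v_{1,2}=(1,\ u-\operatorname{Re}b\mp S)^T$, so that $\det V=2S$. Set $F_0=WVC_j$ in $\Omega_j$, where

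$$C_1=\begin{pmatrix}1&f\\0&-\eta\end{pmatrix},\quad C_2=\begin{pmatrix}1&f\\ \eta/f&0\end{pmatrix},\quad C_3=\begin{pmatrix}1&0\\0&-\eta\end{pmatrix}.$$

Inside $\Gamma_0$ use $\tilde\eta$ in $C_1$. Across $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_3$, the value of $F_0$ on one side is $VJV^{-1}$ times its value on the other, where $J$ is, respectively,

$$\begin{pmatrix}1&0\\0&\tilde\eta/\eta\end{pmatrix},\quad\begin{pmatrix}1&-f/\eta\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\ \eta/f&1\end{pmatrix},\quad\begin{pmatrix}f/f_0&f_0/\eta_+\\0&f_0/f\end{pmatrix}.$$

For the last of these take $V=V_+$, and use (3.1) and the interchange of $v_1$ and $v_2$ across $\Gamma_3$. Since $|\eta/f_0|=e^{\nu\operatorname{Re}\Phi}$, hypotheses (H2) and (H4) give $VJV^{-1}=I+O(1/\nu)$ outside the discs.

*In the disc about $b$.* By (H2) we can choose $\xi$ so that $\Gamma_3$ (on its $+$ side), $\Gamma_2$ and $\Gamma_1$ leave $b$ with $\arg\xi$ in $(-\pi,-\pi/3)$, $(-\pi/3,\pi/3)$ and $(\pi/3,\pi)$, respectively. Powers of $x=\nu^{2/3}\xi$ are cut along $\Gamma_3$. Let

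$$y_j=\omega^j\operatorname{Ai}(\omega^jx),\qquad \omega=e^{2\pi i/3},\qquad \mathbf y_j=(y_j,\ dy_j/dx)^T,$$

so that $\mathbf y_0+\mathbf y_1+\mathbf y_2=0$. Put

$$Y_1=\frac{i\,e^{-\nu\Phi/2}}{2\sqrt\pi}\binom{x^{-1/4}}{x^{1/4}},\qquad Y_2=\frac{e^{\nu\Phi/2}}{2\sqrt\pi}\binom{x^{-1/4}}{-x^{1/4}} .$$

The asymptotic formulae for $\operatorname{Ai}$ and $\operatorname{Ai}'$ in $|\arg x|<\pi$ give, componentwise on the boundary of the disc,

$$\mathbf y_0\simeq Y_2\ \text{ in }\Omega_1\cup\Omega_2,\qquad \mathbf y_2\simeq-Y_1\ \text{ in }\Omega_1\cup\Omega_3,$$
$$\mathbf y_1\simeq Y_1\ \text{ in }\Omega_2,\qquad \mathbf y_1\simeq-Y_2\ \text{ in }\Omega_3 .$$

The matrix

$$B=-2i\sqrt\pi\,We^{\nu\Phi/2}\begin{pmatrix}x^{1/4}&0\\(u-\operatorname{Re}b)x^{1/4}&-Sx^{-1/4}\end{pmatrix}$$

is analytic in the disc, because $2g+\Phi$ is analytic and $S/x^{1/2}$ is analytic and nonzero there. It satisfies $BY_1=Wv_1$ and $BY_2=W(\eta/f_0)v_2$. In the disc we define

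$$F_0=B\,(-\mathbf y_2,\ f\mathbf y_1).$$

Here $f$ times the first column minus the second is $fB\mathbf y_0$. So the relations above give $F_0=W(V+O(1/\nu))C_j$ on the part of the boundary lying in $\Omega_j$. The mismatch is again a left factor $I+O(1/\nu)$.

*The correction.* We use the small-norm theorem for Riemann–Hilbert problems [4, section 7]. If the jump on a fixed compact piecewise smooth contour is $I+O(1/\nu)$, then for large $\nu$ there is a unique solution $Z$ with $Z(\infty)=I$, and $Z-I$ is the Cauchy integral of a density with $L^2$-norm $O(1/\nu)$. Our jumps extend analytically, with the same bounds, to fixed neighbourhoods of the arcs. The arcs can therefore be displaced, and

$$Z=I+O\big(\nu^{-1}(1+|u|)^{-1}\big)$$

holds up to the contour.

Choose $Z$ to cancel the jumps of $F_0$. Then $F=ZF_0$ is entire, and by uniqueness it is real on the real axis. Outside the discs, both entries in the first row of $ZV$ are $1+O(1/\nu)$. So the first row $(Q,P)$ of $F$ satisfies the stated estimates. Those in $\Omega_3$, with (H3), show that $Q$ and $P$ are polynomials of the stated degrees. □

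## 4. Poles and zeros

We return to the functions of section 2 and take $\tau=0$. Let $\Gamma_1$ and $\Gamma_3$ be the right and left arcs of $|u|=1$ from $b$ to $\bar b$. Let $\Gamma_2$ run radially inwards from $b$, around the left of a small circle about 0, and radially out to $\bar b$.

Hypotheses (H1) and (H3) follow from lemma 2.1, lemma 2.2(c) and the discussion around (2.6). Hypothesis (H2) follows from lemma 2.2. There is no tangency, because $\operatorname{Re}(hs^{3/2})\ne0$ for $\arg s=0,\pm\pi/2$. In (H4) we take $\tilde\eta=\eta$.

Proposition 3.1 now gives $Q(0)\neq0$ and $Qf-P=O(u^{\nu/2})$, so $P/Q=r$. No cancellation occurs in this quotient. Indeed, the growth of $F$ in $\Omega_3$ shows that $\det F$ is a polynomial of degree at most $\nu/2$. Near 0 it equals $-2SW^2\eta\det Z$, so it is a nonzero multiple of $u^{\nu/2}$, and $P$ and $Q$ have no common zero.

**Theorem 4.1.** Fix $\varepsilon>0$. As $\nu\to\infty$, uniformly for $\varepsilon\le\lambda\le1-\varepsilon$ and for $\zeta$ at distance at least $\varepsilon$ from the corners:

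(a) $\cos z-r(z)\simeq\eta$ in the horizontal sectors of the unit disc;

(b) $\dfrac{\cos z}{r(z)}-1\simeq\dfrac{\eta}{\cos z}$ in the vertical sectors of the unit disc;

(c) $r(z)\simeq-\eta$ for $|\zeta|>1$;

(d) $q(z)\simeq S(u)^{-1/2}e^{\nu D(u)/2}$ where $|\zeta|\le1$ and $U(\zeta)\le-\varepsilon$.

*Proof.* Parts (a), (b) and (c) are the estimates of proposition 3.1 in $\Omega_1$, $\Omega_2$ and $\Omega_3$. In the small part of a vertical sector that lies over $\Omega_1$, the ratio $\eta/\cos z$ is exponentially small, so (b) follows there from the estimate in $\Omega_1$.

For (d), the proposition gives $Q\simeq W$ in the stated region. The function $2g'+dG/du-1/(2u)$ has no jump across $\Gamma_3$, is regular at 0, is bounded near $b$ and $\bar b$, and vanishes at infinity. It is therefore zero, so $2g'=D'$ in the unit disc. □

Our main result follows. In it, $\mathcal D$, $\mathcal C_h$, $\mathcal C_v$, $\rho_0$ and the limit measures are those belonging to $\lambda_0$.

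**Theorem 4.2.** Let $\nu\to\infty$ with $\lambda\to\lambda_0\in(0,1)$, and consider $r(R\zeta)$ as a function of $\zeta$.

(a) Its poles converge to $\mathcal C_v$, and its zeros to $\mathcal C_h\cup[-\rho_0,\rho_0]$, in the Hausdorff metric.

(b) The counting measures of the poles and of the zeros, divided by $\nu$, converge weakly. The limits are symmetric in the real axis. They equal

$$\frac1{2\pi}\,d\big(\arg\varphi(\zeta)+\kappa\operatorname{Re}\zeta\big)$$

on the upper halves of $\mathcal C_v$ and $\mathcal C_h$, respectively, and the limit for the zeros equals $\kappa\,d\zeta/\pi$ on $[-\rho_0,\rho_0]$. The proportion of the zeros that are real tends to $\rho_0/E$.

(c) Near any point of $\partial\mathcal D$ in the open upper half-plane, other than a corner, the poles or zeros are simple. They lie within $O(\nu^{-2})$ of the solutions of

$$\varphi(\zeta)^\nu e^{iR\zeta}=\pm(-1)^{L/2}, \tag{4.1}$$

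one for each solution. The upper sign gives the poles, near $\mathcal C_v$, and the lower sign gives the zeros, near $\mathcal C_h$.

(d) $e^{-|\operatorname{Im}z|}(\cos z-r(z))\to0$ geometrically on compact subsets of $\mathcal D$. At nonreal points of the open unit disc outside $\overline{\mathcal D}$, the ratio $r(z)/\cos z$ tends to $\infty$ in the horizontal sectors and to 0 in the vertical sectors.

*Proof.* In the unit disc $|\eta|=\frac12e^{\nu U}e^{|\operatorname{Im}z|}$, while $|\cos z|\sim\frac12e^{|\operatorname{Im}z|}$ at nonreal $\zeta$. Theorem 4.1 therefore gives (d).

The same theorem shows that, away from the corners, a pole must lie in a vertical sector and satisfy $\eta\simeq-\cos z$. A zero must lie in a horizontal sector and satisfy $\eta\simeq\cos z$. So for large $\nu$ all poles and zeros lie in any given neighbourhood of the sets in (a).

Near a point as in (c), $\Phi$ is conformal by lemma 2.2(b). The equations just found read $e^{\nu\Phi}(1+O(1/\nu))=\mp i$, with an analytic error term. Rouché's theorem in the variable $\nu\Phi$ gives (c), and it gives the density $d\operatorname{Im}\Phi/2\pi$ along the arcs. This density is positive because the outward derivative of $U$ is positive.

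On $[-\rho_0+\delta,\rho_0-\delta]$ the error tends to zero. So $r$ has a real zero between any two consecutive multiples of $\pi$ in the corresponding $z$-interval. The real zeros thus have density at least $\kappa/\pi$.

It remains to check that nothing has been missed. Along $\partial\mathcal D$ in the first quadrant, $\operatorname{Im}\Phi$ increases from $\kappa\rho_0-\pi\lambda_0/2$ at $\rho_0$, through 0 at $a$, to $\pi(1-\lambda_0)/2$ on the imaginary axis. The masses found on $\mathcal C_v$, on $\mathcal C_h$ and on the segment are therefore

$$1-\lambda_0,\qquad \lambda_0-2\kappa\rho_0/\pi,\qquad 2\kappa\rho_0/\pi .$$

The first is $\lim M/\nu$, and the other two add up to $\lim L/\nu$. This proves (b), since $2\kappa/(\pi\lambda_0)=1/E$. As the densities are positive, it also completes the proof of (a). □

## 5. Matrix arguments

Since $\varphi(0)=0$ and $\varphi(1)>1$, there is a unique $\rho_*\in(0,1)$ with $\max_{|\zeta|=\rho_*}|\varphi(\zeta)|=1$.

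**Corollary 5.1.** Let $\nu\to\infty$ with $\lambda\to\lambda_0\in(0,1)$, and let $\rho_*$ and $\rho_0$ belong to $\lambda_0$. For fixed $\rho>0$ consider

$$\sup\{\|\cos(A)-r(A)\|:\ \|A\|\le\rho R\},$$

taken over complex matrices of all dimensions and all subordinate norms. It tends to zero geometrically if $\rho<\rho_*$, and to infinity if $\rho>\rho_*$. For Hermitian matrices in the 2-norm the same holds with $\rho_0$ in place of $\rho_*$.

*Proof.* If $\rho<\rho'<\rho_*$, then $|\varphi|<1$ and $U<0$ on $|\zeta|\le\rho'$. By theorem 4.1 this disc contains no poles for large $\nu$, and $|\cos z-r(z)|\le2|\eta|$ on it. Cauchy's integral formula bounds the matrix error by $\rho'/(\rho'-\rho)$ times the largest scalar error.

Conversely, a point of $|\zeta|=\rho_*$ at which $|\varphi|=1$ is either real or in $\mathcal D$. In both cases $\cos z-r(z)\simeq\eta$ near it, and $|\varphi|>1$ at points arbitrarily close to it. This gives divergence for $1\times1$ matrices.

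The Hermitian case follows from theorem 4.1(a) and the spectral theorem. □

## 6. Best approximation on long intervals

From now on $L=M=N$, so $\nu=2N+2$ and $K=2E$. This is the equation that determines the constant in the "1/9" problem for $e^{-x}$ on $[0,\infty)$; see Gonchar and Rakhmanov [6]. Its solution is $k=0.9089085\ldots$, so $\theta<\pi/4$.

Let $\mathcal E_N(T)$ be the least uniform error in approximating $\cos x$ on $[-T,T]$ by real rational functions of type $(N,N)$. For the real exponential, the corresponding asymptotics are due to Braess [3] on a fixed interval and to Magnus and Meinguet [11] on a growing one.

If $T\ge\pi(N+2)/2$ then $\mathcal E_N(T)=1$, since an error less than 1 would force $N+2$ zeros. Jawecki and Singh [8] give an analogous threshold for unitary approximants to $e^{ix}$.

For $0<T<\pi(N+1)/2$ put $\Delta(s)=(1+2s^2\cos2\theta+s^4)^{1/2}$, and define $\tau>0$ by

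$$\frac{\pi\nu}{2T}=2+\frac1\kappa\int_0^\infty\frac{1-(1-s^2/\tau^2)_+^{1/2}}{s^2\Delta(s)}\,ds. \tag{6.1}$$

The right side decreases from $\infty$ to 2 as $\tau$ increases, so $\tau$ exists and is unique.

**Theorem 6.1.** Fix $\varepsilon>0$. As $N\to\infty$ through even values, uniformly for $0<T\le(\pi/2-\varepsilon)N$,

$$\mathcal E_N(T)\simeq\exp\left(-\frac{T}{\kappa\tau}\operatorname{Re}\int_0^a\frac{dw}{\big(\tau+\sqrt{\tau^2+w^2}\big)S(w^2)}\right), \tag{6.2}$$

where the integral is along the segment. The exponent is at most $-cN$ for some $c=c(\varepsilon)>0$.

*Proof.* We construct a new phase function and apply proposition 3.1.

*The phase.* Let $\Theta(w)$ be the derivative of the function $\Phi$ of section 2, continued to the open first quadrant $\Pi$. It is two-valued, $\Theta'=-1/(w^2S(w^2))$, and $\Theta^2$ is analytic in $\Pi$ with a simple zero at $a$. By (2.6), the branch obtained by following the boundary of $\Pi$ past 0 satisfies, for $w,y>0$,

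$$\Theta(w)=i\kappa+\int_w^\infty\frac{ds}{s^2S(s^2)},\qquad \Theta(iy)=-i\vartheta(y),\quad \vartheta(y)=\kappa+\int_y^\infty\frac{ds}{s^2\Delta(s)}. \tag{6.3}$$

The argument of $\Theta^2$ increases by $\pi$ along the real axis. It does not change at infinity or along the imaginary axis, and it increases by $\pi$ around the indentation at 0. So $a$ is the only zero of $\Theta^2$ in $\Pi$.

Now redefine $R=T/\tau$ and $\zeta=z/R$. Put $w=(\zeta^2-\tau^2)^{1/2}$ and $a_\tau=(a^2+\tau^2)^{1/2}$, and let

$$\nu\Phi=\frac R\kappa\int_{a_\tau}^\zeta\Theta(w)\,d\zeta,\qquad \nu G=\nu\Phi-iz+\frac{i\pi\nu}4,\qquad U=\operatorname{Re}\Phi .$$

The map $\zeta\mapsto w$ takes $\Pi$ conformally onto itself. In our range $\tau$ is bounded. By (6.1), $R/\nu$ is a continuous positive function of $\tau$ that tends to $\kappa$ as $\tau\to0$. So $\tau=0$ is the case of section 2.

Integration by parts shows that $\nu U(\tau)$ is the exponent in (6.2). On the segment $w=sa$, $0<s<1$, we have

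$$0<\arg\big(\tau+\sqrt{\tau^2+w^2}\big)<\theta,\qquad -\pi/4<\arg S(w^2)<0 .$$

The differential in (6.2) therefore has argument in $(0,\theta+\pi/4)\subset(0,\pi/2)$. Hence $G_0:=U(\tau)<0$. Since $G_0$ is continuous in $\tau$ and tends to $-\infty$ as $\tau\to0$, the last assertion of the theorem follows.

*The contours.* By (6.3), $U=G_0<0$ on $[0,\tau]$, and $U$ has positive derivative along $(\tau,\infty)$ and along the imaginary axis. So at most one arc of the level set $U=0$ ends on each axis. Near infinity $U=\pm(R/\nu)\operatorname{Im}\zeta+O(1)$, with nonzero vertical derivative, so at most one arc tends to infinity.

The level set is smooth in $\Pi$ except at $a_\tau$, where three arcs meet. It contains no closed curve, by the maximum principle for $|U|$. Hence it consists of just these three arcs, of which one ends on each axis and one tends to infinity. They cut $\Pi$ into three domains. From $a_\tau$, starting along the bisectors of the three angles, draw:

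- an arc to the real axis, in the domain that borders the far real axis;
- an arc to the imaginary axis, in the domain that borders $[0,\tau]$;
- an arc to the imaginary axis, in the remaining domain.

Their images under $u=\zeta^2$, with their reflections, are $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$. With $b$ replaced by $a_\tau^2$, they satisfy (H2).

*Hypotheses (H1) and (H3).* We have $d(\nu G)/dz=\Theta/\kappa-i$. So $\operatorname{Im}\nu G$ is a constant $\gamma$ on $(T,\infty)$. As $z$ moves from $T$ to 0 it increases by

$$\int_0^T\Big(1+\kappa^{-1}\vartheta\big(\sqrt{T^2-x^2}/R\big)\Big)\,dx=\frac{\pi\nu}{2}, \tag{6.4}$$

where the equality is (6.1) after a change in the order of integration. On the imaginary axis this gives $\operatorname{Im}\nu\Phi_+=\gamma+\pi\nu/4$.

At infinity $d(\nu G)/dz=O(z^{-3})$, so $G$ has a limit there, and $\operatorname{Im}\nu\Phi_-=\gamma-\pi\nu/4$ on the imaginary axis. Since $\Phi_++\Phi_-=0$, we get $\gamma=0$. This proves (H1). It also proves (H3), by reflection, with $\eta=\frac12(-1)^{N/2+1}e^{\nu G}$.

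*Hypothesis (H4).* The function $\psi=e^{\nu(G-G_0)}$ has modulus 1 on $\Lambda$. Its two boundary values there are conjugate, and hence reciprocal. Therefore

$$\tilde\eta=\tfrac12(-1)^{N/2+1}e^{\nu G_0}(\psi+\psi^{-1})=\eta\,(1+\psi^{-2})$$

is analytic across $\Lambda$. With $\zeta=\tau\cosh\sigma$ we have

$$d(\nu G)/d\sigma=(R/\kappa)\,w(\Theta-i\kappa),$$

which by (6.3) is positive on $\operatorname{Re}\sigma=0$, including at $w=0$. So $\operatorname{Re}G>G_0$ on a thin ellipse around $[-\tau,\tau]$, and we take its image as $\Gamma_0$. Along a sequence with $\tau\to0$ we use instead the arcs of section 4 and a fixed small circle, which is permissible because $G_0\to-\infty$. In both cases $\psi^{-2}$ is exponentially small near $\Gamma_0$.

*Conclusion.* Proposition 3.1 gives a real rational function of type $(N,N)$, with no pole on $[-T,T]$, whose error there is $\tilde\eta\,(1+O(1/\nu))$. On this interval $|\tilde\eta|\le e^{\nu G_0}$. By (6.4), $\tilde\eta$ takes the values $\pm e^{\nu G_0}$ alternately at $2N+3$ points. De la Vallée Poussin's lower bound needs only $2N+2$ points, so $\mathcal E_N(T)\simeq e^{\nu G_0}$. □

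The interval $[-T,T]$ contains $T/\pi$ wavelengths. Thus any fixed number of degrees per wavelength greater than 2 gives geometric convergence, at the rate (6.2), while no fixed smaller number gives convergence.

## 7. Numerical examples

On the diagonal, $\theta\approx24.6^\circ$ and $\kappa\approx0.67676$. The corners lie at distance $0.6768\nu$ from the origin in the $z$-plane. Summing the series (2.2) shows that the arcs of poles cross the imaginary axis at $\pm0.572\,i\nu$, and that $\rho_0\approx0.7028$. In the limit, about 60.6% of the zeros are real.

To find $\rho_*$ on the diagonal, write $\operatorname{Re}D(u)$, for fixed $|u|\le0.4$, as a Chebyshev series in $\cos(\arg u)$. Its derivative in that variable is at least

$$|u|\Big(\tfrac12\cos2\theta-\frac{|u|}{3(1-|u|)}\Big)>0 .$$

So $|\varphi|$ is greatest on the imaginary axis. The resulting thresholds are shown in table 1, together with those given by Stirling's formula for the Taylor polynomial of the same order $\nu$.

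**Table 1.** Threshold value of $\|A\|/\nu$ for convergence as $\nu\to\infty$.

| | Taylor | Diagonal Padé | Best of type $(N,N)$ |
|---|---|---|---|
| Hermitian $A$ | $1/e=0.36788$ | $\kappa\rho_0=0.4756$ | $\pi/4=0.7854$ |
| General $A$ | $1/e=0.36788$ | $\kappa\rho_*=0.36772$ | – |

For Hermitian matrices the diagonal Padé approximant reaches about 29% further than the Taylor polynomial. For general matrices it reaches very slightly less far. This comparison is at equal order, and it takes no account of the cost of evaluation.

Table 2 tests the asymptotics at the small degrees used in [7]. The error constant is the coefficient of $z^\nu$ in $\cos z-r(z)$. By theorem 4.1(a), its modulus on the diagonal is asymptotic to $\frac12\big(e\sqrt{kk'}/(\kappa\nu)\big)^\nu$. The second pole is printed in [7] with imaginary part 1.02. The product of the roots, which is fixed by the leading coefficient of the denominator, shows that this is a misprint.

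**Table 2.** Actual and predicted values.

| Quantity | Actual | Predicted |
|---|---|---|
| First pole of $[8,8]$, from (4.1) | $6.44+8.74i$ | $6.47+8.71i$ |
| Second pole of $[8,8]$, from (4.1) | $2.09+10.15i$ | $2.09+10.14i$ |
| Coefficient of $z^2$ in the $[8,8]$ denominator | 0.02214 | 0.02198 |
| Modulus of error constant, $[2,2]$ | 2.08e−3 | 2.45e−3 |
| Modulus of error constant, $[4,4]$ | 3.87e−7 | 4.27e−7 |
| Modulus of error constant, $[8,8]$ | 1.44e−16 | 1.52e−16 |

The agreement is already good at $N=8$. However, the constants in our $O(1/\nu)$ terms are not explicit, so the theorems do not replace the bounds for a fixed degree on which an algorithm must rely. Nor do they cover the edges of the table, where $L/M$ tends to 0 or $\infty$.
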